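# Exact Feature Families for Edge Count Search in Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge Count Search (ECS) approximates the log partition function of an Exponential Random Graph Model (ERGM) by a one-dimensional maximization. We ask which families of subgraph features make it asymptotically exact for every coefficient vector. Stars are the known example. We show that every forest with at least two edges belongs to an infinite exact family. Such a family consists of *similar* forests, which have the same core of non-leaf nodes and proportional excess degrees. For these features the error of ECS on $n$ nodes is $O(n)$, whatever the signs of the coefficients. We also prove a converse. If an exact family has, for some $N$, at least $100N^{5/6}$ features with between $2$ and $N$ edges, then all its features other than the edge are similar forests. In particular, this classifies all exact families whose edge numbers have positive density.

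## 1 Introduction

An ERGM describes a network through the densities of selected subgraphs. The modeler chooses the subgraphs, often from an infinite dictionary such as the $k$-stars or the $k$-triangles [Snijders *et al.*, 2006]. The coefficients are then fitted to data. Fitting explores coefficients of both signs, so an approximate partition function is most useful when the choice of features alone guarantees its accuracy.

Pu *et al.* [2015] proposed ECS as a deterministic approximation for use on the whole coefficient space. It is asymptotically correct when all coefficients other than the edge coefficient are non-negative, but it can fail when they are not [Chatterjee and Diaconis, 2013]. Chatterjee and Diaconis also showed that for star features the limiting formula holds with no sign condition.

In this paper we ask: **for which feature families is ECS asymptotically exact on the whole coefficient space?** Star densities depend only on the degree sequence, and one might expect that this property is essential. It is not. There is an infinite exact family through every tree, and among large families we determine all exact ones.

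Specifically, we turn exactness into a moment problem with an entropy constraint. For similar forests we solve this problem with a geometric mean of degrees along a random walk, and we obtain an explicit $O(n)$ error bound (Theorem 1). For the converse we show that the moment problem forces integer invariants of the features to be convex in the number of edges. In a large family, this determines first the degrees of the features and then their adjacencies (Theorem 2).

The converse needs some size hypothesis, because for a family of two features exactness is equivalent to Sidorenko's inequality. We do not classify all small families.

Section 2 fixes notation and Section 3 presents the results. Section 4 applies them to particular models, Section 5 discusses earlier work, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

A *feature* is a finite simple graph $L$ with at least one edge and no isolated nodes. It has $v(L)$ nodes, $s(L)$ edges and $c(L)$ components. A *family* $\mathcal L$ is a set of pairwise non-isomorphic features that contains the edge $K_2$.

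For a graph $g$ on $n\ge v(L)$ labeled nodes, let $\phi_L(g)$ be the number of copies of $L$ in $g$ divided by the number in $K_n$. For a finite family and real coefficients $\xi=(\xi_L)$, the partition function is
$$Z_n(\xi)=\sum_g\exp\Big(\tbinom n2\sum_L\xi_L\phi_L(g)\Big).$$
Let $H(y)=-y\ln y-(1-y)\ln(1-y)$, and put
$$\Psi(\xi)=\max_{0\le y\le1}\Big\{\sum_L\xi_Ly^{s(L)}+H(y)\Big\}.$$
The approximation $\mathrm{ECS}(\xi,n)$ is $\binom n2$ times the same maximum, restricted to $y=u/\binom n2$ with $u$ an integer. We always have
$$\ln Z_n(\xi)\ \ge\ \tbinom n2\Psi(\xi)\ \ge\ \mathrm{ECS}(\xi,n)\ \ge\ \tbinom n2\Psi(\xi)-n-\tfrac12\sum_L|\xi_L|s(L). \tag{1}$$
The first inequality is Jensen's inequality under $G(n,y)$, where $E\phi_L=y^{s(L)}$. The last follows by rounding $y$ to the grid and using $|H(y)-H(y')|\le H(|y-y'|)$.

**Definition 1.** A family is *exact* if $\ln Z_n(\xi)-\mathrm{ECS}(\xi,n)=o(n^2)$ for every finite subfamily and every fixed $\xi$.

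A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its subgraph densities are
$$t(L,W)=\int\prod_{uv\in E(L)}W(x_u,x_v)\prod_v dx_v,$$
and its degree function is $d(x)=\int W(x,x')\,dx'$. We write $f\otimes f$ for the graphon $f(x)f(x')$. The graphon $W_g$ given by the adjacency matrix of $g$ satisfies $|\phi_L(g)-t(L,W_g)|\le\binom{v(L)}2/n$. Theorem 3.1 of [Chatterjee and Diaconis, 2013] therefore gives
$$\lim_{n\to\infty}\tbinom n2^{-1}\ln Z_n(\xi)=\sup_W\Big\{\sum_L\xi_L\,t(L,W)+\int H(W)\Big\}. \tag{2}$$
Both $\Psi$ and the right side of (2) are continuous in $\xi$. So if a finite family is not exact, ECS has error $\Theta(n^2)$ on a non-empty open set of coefficients.

## 3 Exact Feature Families

The *excess degree* of a node $v$ of $L$ is $\delta_v=\deg v-1$. Put $\tau(L)=s(L)-1$. The *core* $B(L)$ is the subgraph induced by the nodes with $\delta_v\ge1$.

**Definition 2.** The *shape* of a feature $L\ne K_2$ is its core with node weights $\alpha_v=\delta_v/\tau(L)$. Two features are *similar* if there is a weight-preserving isomorphism between their shapes.

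In a forest, $\sum_v\delta_v=s(L)-c(L)$, so the total weight is at most $1$. Every forest $L\ne K_2$ is similar to infinitely many others. Indeed, attach $(k-1)\delta_v$ new leaves to each node $v$, and add $(k-1)(c(L)-1)$ disjoint edges. This multiplies $\tau$ and all excess degrees by $k$.

**Example.** Four similarity classes are listed below.

| core | weights | features | edge numbers |
|---|---|---|---|
| empty | none | matchings | $2,3,4,\dots$ |
| one node | $1$ | stars | $2,3,4,\dots$ |
| one edge | $\frac12,\frac12$ | balanced double stars | $3,5,7,\dots$ |
| path on three nodes | $\frac13,\frac13,\frac13$ | caterpillars with three equal inner degrees | $4,7,10,\dots$ |

**Theorem 1.** *Let $\mathcal L$ consist of $K_2$ and finitely many pairwise similar forests. For every $\xi$ and every $n\ge\max_Lv(L)$,*
$$0\le\ln Z_n(\xi)-\mathrm{ECS}(\xi,n)\le n\Big(22+\sum_L|\xi_L|\,v(L)^2\Big).$$

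**Theorem 2.** *Let $\mathcal L$ be a finite or infinite family. Suppose that, for some positive integer $N$, at least $100N^{5/6}$ of its features have between $2$ and $N$ edges. Then $\mathcal L$ is exact if and only if its features other than $K_2$ are pairwise similar forests.*

The hypothesis holds whenever $\sum_Ls(L)^{-\gamma}=\infty$ for some $\gamma>5/6$. It covers every dictionary whose edge numbers contain an infinite arithmetic progression. Nothing is assumed about how the features relate to one another.

### 3.1 A Moment Problem in the Feature Space

We first eliminate the coefficients.

**Lemma 1.** *A finite family $\mathcal L$ is exact if and only if, for every graphon $W$, there is a probability measure $\mu$ on $[0,1]$ with*
$$\int y^{s(L)}d\mu=t(L,W)\quad(L\in\mathcal L),\qquad\int H\,d\mu\ge\int H(W). \tag{3}$$
*The measure can be chosen to be supported on at most $|\mathcal L|+2$ points.*

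In other words, some mixture of Erdős–Rényi models must reproduce the features of $W$ without losing entropy.

### 3.2 Similar Forests Are Exact

For stars, the degree distribution of $W$ solves (3). The next lemma provides a solution for every forest shape.

**Lemma 2.** *Fix the shape of a forest and a graphon $W$. There is a probability measure $\mu$ on $[0,1]$ with $\int y^{s(L)}d\mu=t(L,W)$ for $L=K_2$ and for every forest $L$ of that shape, and with*
$$\int H\,d\mu\ge\int_0^1H(d(x))\,dx.$$

Since $\int H(d)\ge\int H(W)$ by concavity, this already proves exactness. For the error bound we also need to count graphs according to their degrees.

**Lemma 3.** *For $n\ge2$, summing over all graphs $g$ on $n$ labeled nodes,*
$$\sum_g\exp\Big(-\frac{n-1}2\sum_vH\Big(\frac{\deg_gv}{n-1}\Big)\Big)\le e^{20n}.$$

*Proof of Theorem 1.* Integrate the inequality $\sum_L\xi_Ly^{s(L)}\le\Psi(\xi)-H(y)$ against the measure of Lemma 2. This gives
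$$\sum_L\xi_L\,t(L,W)\le\Psi(\xi)-\int H(d). \tag{4}$$
Apply (4) to $W_g$. By concavity, $H(j/n)\ge\frac{n-1}nH(\frac j{n-1})\ge H(\frac j{n-1})-\frac1n$. Hence
$$\tbinom n2\sum_L\xi_L\phi_L(g)\le\tbinom n2\Psi(\xi)-\frac{n-1}2\sum_vH\Big(\frac{\deg_gv}{n-1}\Big)+\frac n2+\frac n4\sum_L|\xi_L|v(L)^2.$$
Exponentiate, sum over $g$ using Lemma 3, and apply (1). □

### 3.3 Necessary Conditions for Large Families

Theorem 1 gives the "if" part of Theorem 2. It suffices to prove the other part for finite families, since any further feature can be added to a finite subfamily that meets the hypothesis. So in Lemmas 4–7, $\mathcal L$ is finite and exact, and meets the hypothesis for a given $N$.

A feature is determined by its densities in all graphons [Lovász, 2012, Chapter 5]. By (3), distinct features of $\mathcal L$ therefore have distinct edge numbers. Write $L_\tau$ for the feature with $\tau+1$ edges, and put
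$$T=\{\tau:1\le\tau<N,\ \mathcal L\text{ has a feature with }\tau+1\text{ edges}\},\qquad r=|T|\ge100N^{5/6}.$$

**Lemma 4.** *There are constants $\bar\alpha$ and $\kappa$ such that every $L_\tau\in\mathcal L$ has $\sum_v\delta_v=\bar\alpha\tau$ and cycle rank $s-v+c=\kappa\tau$. Moreover, $\tau\mapsto\tau^{-1}\sum_{v\in L_\tau}\delta_v^2$ is concave on $T$.*

The main step recovers individual degrees. It is the only step of the converse that uses the entropy constraint in (3).

**Lemma 5.** *There is $T_0\subseteq T$ with $|T_0|\ge r/2$ such that the shapes of $L_\tau$, $\tau\in T_0$, have the same multiset of weights. Every feature of $\mathcal L$ is a forest.*

Let $q=\gcd T_0$. The last two lemmas recover the adjacencies and extend the conclusion to the whole family.

**Lemma 6.** *At least $2q^2+3$ of the features $L_\tau$, $\tau\in T_0$, have a common shape.*

**Lemma 7.** *Every feature of $\mathcal L$ other than $K_2$ has that shape.*

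Lemmas 5 and 7 prove Theorem 2.

## 4 Case Studies

### 4.1 Degree Correlations

Let $D_k$ be an edge with $k$ leaves attached at each end. Then
$$t(D_k,W_g)=\frac2{n^2}\sum_{uv\in E(g)}\Big(\frac{\deg u\,\deg v}{n^2}\Big)^k.$$
These features measure correlations between adjacent degrees, and they are not functions of the degree sequence. Theorem 1 applies to every signed combination of them.

The same argument shows a limitation of these models. By (4), any maximizer in (2) satisfies $\int H(W)=\int H(d)$. Strict concavity gives $W(x,x')=d(x)$ almost everywhere, and symmetry then makes $W$ constant. So no choice of coefficients produces degree correlation in the graphon limit. This holds for every family of similar forests.

### 4.2 The Triad Model

If a family contains a proper star, no size hypothesis is needed.

**Proposition 1.** *A family containing a star with $a\ge2$ edges is exact if and only if all its features are stars.*

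*Proof.* Stars are exact by Theorem 1. Conversely, let $W(x,x')=1$ if $\min(x,x')\le\varepsilon$, and $W=0$ otherwise. Let $L$ be another feature, with $b$ edges. The moments $m_j$ of a measure in (3) satisfy $m_1\le2\varepsilon$ and $m_a\ge\varepsilon$.

If $b\le a$, then $m_b\ge m_a$. If $b>a$, Hölder's inequality gives $m_b^{a-1}\ge m_a^{b-1}/m_1^{b-a}$. In both cases $t(L,W)=\Omega(\varepsilon)$. But $t(L,W)=O(\varepsilon^2)$ unless one node meets every edge of $L$. □

Thus the triad model (edge, 2-star, triangle) used in the experiments of [Pu *et al.*, 2015] is not exact. Neither is the family consisting of the edge, the 2-star and the three-edge path, although it contains only trees.

### 4.3 Two Features

The following is a standard observation, restated in our terms.

**Proposition 2.** *The family $\{K_2,L\}$ is exact if and only if $t(L,W)\ge t(K_2,W)^{s(L)}$ for all $W$.*

*Proof.* Necessity is Jensen's inequality in (3). For sufficiency, let $p=t(K_2,W)$ and $s=s(L)$. Consider the point mass at $p$ and the distribution of the values of $W$. Both have mean $p$ and satisfy the entropy constraint. Their $s$-th moments are $p^s\le t(L,W)$ and, by Hölder's inequality, $\int W^s\ge t(L,W)$. A suitable mixture satisfies (3). □

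The condition is Sidorenko's inequality. It holds for the 4-cycle [Sidorenko, 1993], so Theorem 2 is false without a size hypothesis. A recent preprint gives a bipartite graph for which the inequality fails [OpenAI, 2026].

## 5 Related Work

The closest result is the solution of star models in [Chatterjee and Diaconis, 2013, Section 6]. It has been extended to weighted edges [Bhamidi *et al.*, 2018] and to colored edges [Bhattacharya *et al.*, 2026], with the features still being stars. Other sufficient conditions for constant maximizers restrict the signs or sizes of the coefficients [Chatterjee and Diaconis, 2013; Eldan and Gross, 2018]. We know of no earlier classification in terms of the features.

General finite-$n$ bounds, such as that of [Chatterjee and Dembo, 2016], compare $\ln Z_n$ with a high-dimensional variational problem and have errors much larger than $n$. The physics calculation of Park and Newman [2004] for the 2-star model has a correction of order $n$, so we do not expect a smaller order in Theorem 1.

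Several of our tools come from elsewhere. Random walks indexed by trees are standard in proofs of homomorphism inequalities [Kopparty and Rossman, 2011; Csikvári and Lin, 2014]. Blekherman *et al.* [2022] study subgraph densities through their leading exponents, and they treat stars by moment methods. The product weight in the proof of Lemma 3 is modeled on the independence estimate for 0–1 matrices (see [Barvinok, 2010]). The converse uses the lattice point argument of Jarník [1926] and color refinement [Immerman and Lander, 1990].

## 6 Conclusions

Among large feature families, similar forests are precisely those for which ECS is asymptotically correct at all coefficients. For them its error is $O(n)$. For every other large family, some finite subfamily has error $\Theta(n^2)$ on an open set of coefficients.

The size hypothesis requires $N\ge10^{12}$, so Theorem 2 is mainly a statement about infinite dictionaries. We do not know the best threshold, or whether every infinite exact family consists of $K_2$ and similar forests.

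## A Appendix

Write $D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. We use the standard bounds
$$(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\le D(a\|b)\le\frac{(a-b)^2}{b(1-b)}. \tag{5}$$

### A.1 Proof of Lemma 1

By (1) and (2), exactness means that $\sum_L\xi_Lt(L,W)+\int H(W)\le\Psi(\xi)$ for all $\xi$ and $W$. This follows from (3) by integration.

Conversely, let $\mathcal K$ be the convex hull of the curve $((y^{s(L)})_L,H(y))$, $0\le y\le1$, extended downward in the last coordinate. It is closed and convex. If (3) has no solution, then $((t(L,W))_L,\int H(W))\notin\mathcal K$. Separation gives $\xi$ and $\beta\ge0$ with
$$\sum_L\xi_Lt(L,W)+\beta\int H(W)>\max_y\Big\{\sum_L\xi_Ly^{s(L)}+\beta H(y)\Big\}.$$
By continuity we may take $\beta>0$. Dividing by $\beta$ contradicts exactness. The bound on the support is Carathéodory's theorem. □

### A.2 Proof of Lemma 2

Let $p=t(K_2,W)$. If $p=0$, take the point mass at $0$. Otherwise, for a forest $L$, define random points $(X_v)_{v\in V(L)}$ independently on its components. A root has density $d/p$, and a child of a node at $x$ has density $W(x,\cdot)/d(x)$. The joint density is
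$$p^{-c(L)}\prod_{uv\in E(L)}W(x_u,x_v)\prod_vd(x_v)^{-\delta_v}.$$
It does not depend on the roots, and every $X_v$ has density $d/p$. Its marginal on the core is the same process run on $B(L)$.

Put $\bar\alpha=\sum_v\alpha_v\le1$ and
$$Y=p^{1-\bar\alpha}\prod_{v\in B(L)}d(X_v)^{\alpha_v}\in(0,1].$$
The law of $Y$ depends only on $W$ and the shape. Since $c(L)=1+(1-\bar\alpha)\tau$ with $\tau=\tau(L)$,
$$t(L,W)=p^{1+\tau}\,E\prod_{v\in B(L)}\big(d(X_v)/p\big)^{\delta_v}=p\,EY^{\tau}. \tag{6}$$

By the weighted AM–GM inequality and the bound $E[1/d(X_v)]\le1/p$,
$$p\,E[1/Y]\le(1-\bar\alpha)+p\sum_v\alpha_vE[1/d(X_v)]\le1.$$
So we can define $\mu(dy)=(p/y)\,P(Y\in dy)$ on $(0,1]$ and place the remaining mass at $0$. This measure has mean $p$, and (6) gives the other required moments.

For $z\le0$, the function
$$e^{-z}H(e^z)=1-z-\sum_{k\ge1}\frac{e^{kz}}{k(k+1)}$$
is concave. Also, $\ln Y$ is a convex combination of $\ln p$ and the numbers $\ln d(X_v)$. Therefore
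$$\int H\,d\mu=p\,E\frac{H(Y)}Y\ge(1-\bar\alpha)H(p)+p\sum_v\alpha_vE\frac{H(d(X_v))}{d(X_v)}=(1-\bar\alpha)H(p)+\bar\alpha\int H(d).$$
Finally, $H(p)\ge\int H(d)$ by concavity. □

### A.3 Proof of Lemma 3

Put $m=n-1$ and $x_v=\deg_gv/m$. We divide the possible values of $x_v$ into cells. For $x\le\frac12$, the cell is indexed by $k=\lfloor\sqrt{mx}\rfloor$ and has representative $\hat x=k^2/m$. For $x>\frac12$, apply the same rule to $1-x$ and reflect. In the first case $0\le mx-k^2\le2k$, and the second case is symmetric. Hence
$$(x-\hat x)^2\le\frac{8\hat x(1-\hat x)}m\le\frac{8x(1-x)}m,\qquad D(x\|\hat x)\le\frac8m.$$
Here $x=\hat x$ whenever $\hat x\in\{0,1\}$.

Consider a non-empty class of graphs with a fixed edge density $p=\frac1n\sum_vx_v\in(0,1)$ and a fixed cell for each node. Put $a_v=\hat x_v$. Concavity of $\sqrt{x(1-x)}$ gives $|\sum_v(a_v-p)|\le n\sqrt{8p(1-p)/m}$. Define
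$$Q(g)=\prod_{uv\in E(g)}\frac{a_ua_v}p\prod_{uv\notin E(g)}\frac{(1-a_u)(1-a_v)}{1-p}.$$
The sum of $Q$ over all graphs is
$$\prod_{u<v}\Big(1+\frac{(a_u-p)(a_v-p)}{p(1-p)}\Big)\le\exp\frac{(\sum_v(a_v-p))^2}{2p(1-p)}\le e^{8n}.$$

For $g$ in the class, $\ln Q(g)\ge\binom n2H(p)-m\sum_vH(x_v)-8n$. Since $\sum_vD(x_v\|p)=nH(p)-\sum_vH(x_v)$, this can be written as
$$\exp\Big(-\frac m2\sum_vH(x_v)\Big)\le e^{8n}Q(g)\prod_ve^{-mD(x_v\|p)/2}.$$
So the class contributes at most $e^{16n}\prod_v\max_xe^{-mD(x\|p)/2}$, where each maximum is over the cell of $v$.

By (5), the sum of these maxima over all cells is at most $2(1+2\sum_{i\ge0}e^{-i^2/2})<10$. Summing over cells and over $p$, and adding the empty and complete graphs, gives at most $2+\binom n2e^{16n}10^n\le e^{20n}$. □

### A.4 Proof of Lemma 4

We need the following form of Jarník's argument.

**Lemma 8.** *Suppose the graph of a non-decreasing convex or concave function contains at least $r/4$ given points of $\{0,\dots,N\}\times\{0,\dots,2N\}$. Then at least $100\sqrt N$ of these points are collinear.*

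*Proof.* There are $M\ge r/5$ differences between consecutive points, of total $\ell^1$ length at most $3N$. At least half of them have length at most $6N/M$, and there are at most $(6N/M)^2$ possible such vectors. So one vector occurs at least $M^3/(72N^2)\ge100\sqrt N$ times. By convexity or concavity, the segments with this slope lie on one line. □

*Proof of Lemma 4.* The indicator of $[0,\frac12]^2$ has $t(L,W)=2^{-v(L)}$. The indicator of $[0,\frac12]^2\cup[\frac12,1]^2$ has $t(L,W)=2^{-(v(L)-c(L))}$. For either graphon, take $\mu$ from (3).

The function $s\mapsto-\log_2\int y^sd\mu$ is non-decreasing and concave on $(0,\infty)$. By the equality case of Hölder's inequality, it is either affine or strictly concave. Lemma 8 excludes strict concavity. Thus $v$ and $v-c$ are affine in $s$ throughout $\mathcal L$. The same is then true of $\sum_v\delta_v=2s-v$ and of $s-v+c$, and both vanish at $K_2$. This gives $\bar\alpha$ and $\kappa$.

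Let $\Delta$ be the third divided difference at $0,\tau_1,\tau_2,\tau_3$, where the $\tau_i\in T$ are distinct and $L_0=K_2$. For $y\in[0,1]$, the function $\tau\mapsto y^{1+\tau}$ has non-positive third derivative. So (3) gives $\Delta\,t(L_\tau,W)\le0$ for every $W$.

Take $W=f\otimes f$, where $f=1$ on half of $[0,1]$ and $f=e^{-2\eta}$ on the other half. As $\eta\downarrow0$,
$$t(L,W)=e^{-2\eta s}\prod_v\cosh(\eta\deg v)=1-2\eta s+\eta^2\Big(2s^2+\tfrac12\sum_v(\deg v)^2\Big)+O(\eta^3).$$
We have $\sum_v(\deg v)^2=\sum_v\delta_v^2+\bar\alpha\tau+2s$, and $\Delta$ annihilates quadratics. Hence $\Delta\sum_v\delta_v^2\le0$. Since $\sum_v\delta_v^2$ vanishes at $\tau=0$, the left side equals the second divided difference of $\tau^{-1}\sum_v\delta_v^2$ at $\tau_1,\tau_2,\tau_3$. □

### A.5 Proof of Lemma 5

Let $m(\tau,h)$ be the number of nodes of $L_\tau$ with excess degree $h$, and put
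$$\mathcal P=\{(\tau,h):\tau\in T,\ h\ge1,\ m(\tau,h)>0\}.$$
For $\tau\in T$ the excess degrees sum to at most $2N$, so $|\mathcal P|\le2r\sqrt N$. We will show that, for half of the values of $\tau$, these points lie on a common set of lines through the origin.

**Step 1: an exponential sum for the degrees.** Let $x\ge3$ be an integer parameter. Implied constants may depend on $\mathcal L$ and $N$, but not on $x$. Let $\varepsilon=x^{-2N}$ and $W=f\otimes f$, where $f=1$ on a set of measure $\varepsilon$ and $f=1/x$ elsewhere. Take $\mu$ from Lemma 1, and let $\tilde\mu$ be its image under $y\mapsto x^2y$. For a feature with $s\le N$ edges,
$$\int y^sd\tilde\mu=\prod_v(1-\varepsilon+\varepsilon x^{\deg v})=1+\varepsilon\sum_vx^{\deg v}+O(\varepsilon).$$
Combining this with the case $s=1$ gives
$$\int\big(y^s-1-s(y-1)\big)\,d\tilde\mu=\varepsilon\sum_vx^{\deg v}+O(\varepsilon x). \tag{7}$$

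The function $D(y\|x^{-2})+H(y)$ is affine in $y$. So (3) implies
$$\int D(y\|x^{-2})\,d\mu\le\int D(W\|x^{-2})\le2\varepsilon\frac{\ln x}x+2\varepsilon^2\ln x.$$
Let $\chi(y)=y\ln y-y+1\ge0$. Since $D(py\|p)\ge p\chi(y)$, we get $\int\chi\,d\tilde\mu=O(\varepsilon x\ln x)$. For $y\le3$, the integrand in (7) is $O(\chi(y))$. For $y>3$, we have $y=O(\chi(y))$.

List the atoms of $\tilde\mu$ above $3$ as $y_1,\dots,y_J$, where $J=|\mathcal L|+2$, and put $w_j=y_j\tilde\mu(\{y_j\})/(\varepsilon x)$. If there are fewer atoms, pad the list with $y_j=3$ and $w_j=0$. Dividing (7) by $\varepsilon x$ yields, for all $\tau\in T$,
$$\sum_jw_jy_j^\tau=\sum_{h\ge1}m(\tau,h)x^h+O(\ln x),\qquad0\le w_j=O(\ln x),\qquad3\le y_j\le x^2. \tag{8}$$

**Step 2: orders of growth.** Fix a non-principal ultrafilter on the integers $x$. For a real sequence $F(x)$, let $\operatorname{ord}F$ be the limit of $\ln|F(x)|/\ln x$ along it, with $-\infty$ allowed. The order of a sum is at most the largest order of a term. Equality holds if only one term has the largest order, or if all terms of that order are non-negative.

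Let $A=\{\operatorname{ord}y_j:j\le J\}\subset[0,2]$. For $a\in A$, put
$$G_a(\tau)=\sum_{j:\ \operatorname{ord}y_j=a}w_jz_j^\tau,\qquad z_j=y_jx^{-a}.$$
Since $\operatorname{ord}z_j=0$, the order of $G_a(\tau)$ is at most $0$ and does not depend on $\tau$.

*Three-point rule.* Let $R(\tau)=G_a(\tau)-P$, where $P$ depends only on $x$. If $\operatorname{ord}R(\tau)<\lambda$ at three points of $T$, then the same holds at every point of $T$.

To see this, note that any second divided difference of $R$ on $T$ equals $\frac12\sum_jw_j(\ln z_j)^2z_j^\theta$ for some $\theta\in[0,N]$. The terms are non-negative and $\operatorname{ord}z_j=0$, so all these divided differences have the same order. The three given points show that this order is less than $\lambda$. Newton's interpolation formula writes any $R(\tau)$ as a fixed linear combination of two of the given values and one such divided difference. This proves the rule.

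**Step 3: removing lines.** We build a set $\Lambda$ of lines $\ell(\tau)=a_\ell\tau+b_\ell$, with $a_\ell\in A$ and positive integer multiplicities $c_\ell$. Initially $\Lambda$ is empty. At each stage, put
$$R_a(\tau)=G_a(\tau)-\sum_{\ell:\ a_\ell=a}c_\ell x^{b_\ell},\qquad\lambda_a=\max_{\tau\in T}\operatorname{ord}R_a(\tau),\qquad\mathcal E(\tau)=\max_{a\in A}(a\tau+\lambda_a).$$
Equation (8) becomes
$$\sum_ax^{a\tau}R_a(\tau)=\sum_{h\ge1}m(\tau,h)x^h-\sum_{\ell\in\Lambda}c_\ell x^{\ell(\tau)}+O(\ln x). \tag{9}$$
We maintain two properties:

- (I) Every $\ell\in\Lambda$ has $a_\ell>0$ and $\lambda_{a_\ell}<b_\ell\le0$.
- (II) The lines of $\Lambda$ cover at least $48\sqrt N\,|\Lambda|$ points of $\mathcal P$.

By (I), all $\lambda_a\le0$. By (II), $|\Lambda|\le r/24$.

Suppose that $\mathcal E(\tau)>0$ for more than $r/2$ points $\tau\in T$. We show that a line can be added. Call $\tau\in T$ *bad* if one of the following holds for some $\ell\in\Lambda$, with $a=a_\ell$:

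1. $\operatorname{ord}R_a(\tau)<\lambda_a$.
2. Both $a$ and another slope attain the maximum defining $\mathcal E(\tau)$.
3. $\ell(\tau)=\mathcal E(\tau)$.

For each $\ell$, each case occurs at most twice. For case 1, this is the three-point rule. In case 2, $\tau$ must be an endpoint of the interval on which $a$ attains the maximum. In case 3, three solutions would make the convex function $\mathcal E$ equal to $\ell$ on an interval, contrary to (I). So there are at most $6|\Lambda|\le r/4$ bad points.

Let $\tau$ be a point with $\mathcal E(\tau)>0$ that is not bad. There are more than $r/4$ such points. If some maximizing slope $a$ occurs in $\Lambda$, then it is the only maximizing slope and $\operatorname{ord}R_a(\tau)=\lambda_a$. Otherwise every maximizing slope has $R_a=G_a\ge0$, of order $\lambda_a$. In both cases the left side of (9) has order exactly $\mathcal E(\tau)$.

Since case 3 does not hold, the leading term on the right of (9) is $m(\tau,h)x^h$ with $h=\mathcal E(\tau)$. Thus $(\tau,\mathcal E(\tau))$ is a point of $\mathcal P$ that is not covered by $\Lambda$.

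By Lemma 8, at least $100\sqrt N$ of these points are collinear. Discard the two extreme ones. At the remaining points, one and the same slope $a$ is the unique maximizer. We have $a>0$, because $\mathcal E(\tau)>0\ge\lambda_a$. At each of these points, (9) gives
$$\operatorname{ord}\big(R_a(\tau)-m(\tau,\mathcal E(\tau))\,x^{\lambda_a}\big)<\lambda_a.$$
Their heights are distinct positive integers, so at least $97\sqrt N$ of them have height above $\sqrt N$. At those heights, $m(\tau,h)\le2N/h\le2\sqrt N$. Hence three of the points have the same multiplicity $c$.

Add the line $a\tau+\lambda_a$ to $\Lambda$, with multiplicity $c$. By the three-point rule, $\lambda_a$ strictly decreases, so (I) is preserved. The line covers more than $48\sqrt N$ new points, so (II) is preserved.

**Step 4: the lines pass through the origin.** Since $|\Lambda|\le r/24$, the process stops. Then $T_0=\{\tau\in T:\mathcal E(\tau)\le0\}$ has at least $r/2$ elements. For $\tau\in T_0$, all positive powers of $x$ on the right of (9) cancel. So the positive excess degrees of $L_\tau$ are exactly the positive values $\ell(\tau)$, counted with multiplicities $c_\ell$. In particular,
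$$\frac1\tau\sum_v\delta_v^2=\sum_{\ell\in\Lambda}c_\ell\frac{\max(\ell(\tau),0)^2}\tau\qquad(\tau\in T_0).$$
Each fraction on the right is convex on $(0,\infty)$, with second derivative $2b_\ell^2/\tau^3$ wherever $\ell(\tau)>0$. The left side is concave by Lemma 4. Therefore every line that is positive at $\max T_0$ has $b_\ell=0$. The other lines are non-positive on all of $T_0$. This proves that the multiset of weights is constant on $T_0$.

**Step 5: there are no cycles.** Let $q=\gcd T_0$, so that $q\le2N/r\le N^{1/6}/50$. Each of the common weights $\alpha_v$ satisfies $\alpha_v\tau\in\mathbb Z$ for all $\tau\in T_0$. Hence $q\alpha_v$ is a positive integer.

Since $\sum_v\delta_v\le2\tau$, each core with $\tau\in T_0$ has at most $2q$ nodes. The cycle rank of $L_\tau$ is then at most $2q^2<r/2$. If $\kappa>0$, these ranks would be at least $r/2$ distinct positive integers. So $\kappa=0$, and every feature is a forest. □

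### A.6 Proof of Lemma 6

We first prove a statement about forests with colored nodes. A *target* $U$ is a finite set of colored states, with weights $w_i>0$ and a symmetric matrix $U_{ij}\ge0$. For a colored forest $B$, let
$$\hom(B,U)=\sum_\varphi\prod_vw_{\varphi(v)}\prod_{uv\in E(B)}U_{\varphi(u)\varphi(v)},$$
where $\varphi$ ranges over color-preserving maps from nodes to states. A non-negative function $F$ is *log-convex* if
$$F(\tau_2)^{\tau_3-\tau_1}\le F(\tau_1)^{\tau_3-\tau_2}F(\tau_3)^{\tau_2-\tau_1}\quad\text{whenever }\tau_1<\tau_2<\tau_3.$$
This property passes to limits.

**Lemma 9.** *Let $I$ be a finite set of at least $20q^3$ integers. For $\tau\in I$, let $B_\tau$ be a colored forest with at most $q$ nodes. If $\tau\mapsto\hom(B_\tau,U)$ is log-convex for every target $U$, then all but at most $8q^3$ of the $B_\tau$ are isomorphic to one another.*

*Proof.* A round of color refinement replaces the color $c(v)$ by the pair $(c(v),\mathbf d(v))$, where the vector $\mathbf d(v)$ counts the neighbors of $v$ of each color. Let $B'_\tau$ be the refined forest, and put
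$$V(\tau)=\sum_{v\in B_\tau}|\mathbf d(v)|^2\in\{0,\dots,2q^2\}.$$

Let $U'$ be a target whose states have refined colors $(c_i,\mathbf d_i)$. Define a target $U^x$ with colors $c_i$, weights $w_ix^{-|\mathbf d_i|^2}$ and matrix $U'_{ij}\,x^{2\mathbf d_i(c_j)+2\mathbf d_j(c_i)}$. The power of $x$ contributed by a map $\varphi$ is $V(\tau)-\sum_v|\mathbf d(v)-\mathbf d_{\varphi(v)}|^2$. Hence
$$x^{-V(\tau)}\hom(B_\tau,U^x)\to\hom(B'_\tau,U')\qquad(x\to\infty). \tag{10}$$

First take $U'$ with one state for each refined color that occurs, and with all weights and entries equal to $1$. The limit in (10) is then $1$, so $V$ is convex. A convex function takes each non-minimal value at most twice. Thus $V$ is constant after we discard at most $4q^2$ indices. On the remaining indices, (10) shows that the refined forests satisfy the log-convexity hypothesis.

Perform $2q$ rounds, discarding at most $8q^3$ indices in total. Now take one state per final color, with all weights and entries equal to $1$, except for one state of weight $2$ or $\frac12$. This shows that the number of nodes of each color is both convex and concave in $\tau$. It is therefore affine. It takes values in $\{0,\dots,q\}$ at more than $q+1$ points, so it is constant.

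Color refinement distinguishes non-isomorphic colored forests [Immerman and Lander, 1990], and on a union of two of our forests it stabilizes within $2q$ rounds. So the remaining forests are isomorphic. □

We now produce targets from graphons. For each feature $L\ne K_2$ of $\mathcal L$, give the core node $v$ the color $k_v=q\alpha_v$. For $\tau\in T_0$ these colors are positive integers with sum at most $q$.

A *chain* is a finite set of states with probabilities $\pi_i>0$, labels $k_i\in\{0,\dots,q\}$, and a symmetric matrix $U_{ij}\ge0$ satisfying $\sum_jU_{ij}\pi_j=1$. For a chain, put
$$F_L(z)=\sum_\varphi\prod_{v\in B(L)}\pi_{\varphi(v)}z^{k_vk_{\varphi(v)}}\prod_{uv\in E(B(L))}U_{\varphi(u)\varphi(v)},$$
where $\varphi$ ranges over all maps from core nodes to states. We claim that, for each chain and each $\theta>0$, there is a finitely supported positive measure $\nu$ on $(0,\infty)$ with
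$$F_{L_\tau}(\theta^\tau)=\int y^\tau d\nu\qquad\text{for all }L_\tau\in\mathcal L\setminus\{K_2\}. \tag{11}$$

To prove this, let $\gamma_i=\theta^{qk_i}$ and $S=\sum_i\pi_i/\gamma_i$. Take the graphon with blocks of measure $\pi_i/(S\gamma_i)$ and values $pS^2\gamma_i\gamma_jU_{ij}$, where $p>0$ is small. Its edge density is $p$, and its degree on block $i$ is $pS\gamma_i$. The walk of Section A.2 has stationary probabilities $\pi_i$ and transition probabilities $U_{ij}\pi_j$. By (6),
$$t(L_\tau,W)=p^{1+\tau}S^{\bar\alpha\tau}F_{L_\tau}(\theta^\tau).$$
The constant $\bar\alpha$ is the same for all features by Lemma 4. So (11) follows from (3) by reweighting and rescaling $\mu$.

Given a target $U$ with colors $k_i\in\{1,\dots,q\}$ and a large $x$, form a chain as follows. Put $\pi_i=w_ix^{-k_i^2}$, and add a state $o$ with label $0$ and the remaining probability. The row conditions determine $U_{io}$ and $U_{oo}$, and these entries tend to $1$ as $x\to\infty$.

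Let $1\le\sigma<1+1/(2q)$, and suppose the colors of $B(L)$ lie in $\{1,\dots,q\}$. In $F_L(x^{2\sigma})$, sending $v$ to state $i$ contributes $x$ to the power $\sigma^2k_v^2-(k_i-\sigma k_v)^2$. Over integers $k_i$, this is uniquely maximized at $k_i=k_v$. Therefore
$$x^{-(2\sigma-1)\sum_vk_v^2}\,F_L(x^{2\sigma})\to\hom(B(L),U)\qquad(x\to\infty). \tag{12}$$

*Proof of Lemma 6.* The elements of $T_0$ are multiples of $q$, so at least $r/4$ of them lie in $[qr/4,N)$. Cover this range by at most $9N/r$ half-open intervals of length $r/8$. One interval contains a set $I$ of at least $r^2/(36N)\ge20q^3$ of these elements. With $\tau_*=\min I$, we have $1\le\tau/\tau_*<1+1/(2q)$ on $I$.

By (11) and Hölder's inequality, $\tau\mapsto F_{L_\tau}(\theta^\tau)$ is log-convex. Take $\theta=x^{2/\tau_*}$, and apply (12) with $\sigma=\tau/\tau_*$. Since $\sum_vk_v^2$ is constant on $T_0$, the logarithm of the normalizing factor is affine in $\tau$. So $\tau\mapsto\hom(B(L_\tau),U)$ is log-convex on $I$ for every target. By Lemma 9, at least $12q^3\ge2q^2+3$ of these features have a common shape. □

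### A.7 Proof of Lemma 7

Let $B$ be the colored core of the common shape, and fix a chain. The features with this shape share one function $F_L=F$. It is a polynomial of degree at most $q^2$ with non-negative coefficients. So $F(\theta^\tau)=\int y^\tau d\nu_0$ for a positive measure $\nu_0$ supported on at most $q^2+1$ points.

Let $\nu$ be as in (11). The coefficients of the exponential sum $\tau\mapsto\int y^\tau d(\nu-\nu_0)$, ordered by $y$, change sign at most $2q^2+2$ times. By Lemma 6, the sum has at least $2q^2+3$ real zeros. Descartes' rule of signs for exponential sums shows that it vanishes identically. Since $\theta>0$ was arbitrary, $F_L=F$ for every chain and every $L\in\mathcal L\setminus\{K_2\}$.

Take the chain with labels $0,1$, probabilities $1-\varepsilon,\varepsilon$, and $U\equiv1$. Then $F_L(z)=\prod_v(1-\varepsilon+\varepsilon z^{k_v})$. The derivative at $\varepsilon=0$ is $\sum_v(z^{k_v}-1)$, which determines the multiset of colors. So $B(L)$ has the same colors as $B$.

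Now (12) with $\sigma=1$ gives $\hom(B(L),U)=\hom(B,U)$ for every target $U$. Apply Lemma 9 to a list of $10q^3$ copies of $B$ and $10q^3$ copies of $B(L)$. At least $12q^3$ entries are isomorphic to one another, so $B(L)\cong B$ as colored forests. Hence $L$ has the common shape. □
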